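# Exact Inference for the Average Treatment Effect in Stratified Experiments without the Bonferroni Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative confidence interval for the average treatment effect (ATE) can be formed by subtracting Bonferroni-adjusted confidence bounds for the two arms of an experiment. Li, Spertus and Stark (2025) asked for a sharper adjustment that exploits the dependence between the arms. We show that for the Wendell–Schmee bounds, and for all other valid bounds that are monotone in the stratified estimator, the level needs no adjustment. A continuity correction of a bounded number of subjects suffices, with one constant for all designs, sample sizes, potential outcomes and confidence levels of at least 70%. We also show that some continuity correction is necessary. The main tool is a two-sided inequality for linear statistics under stratified randomization: up to a shift of six exchanges of subjects, every tail probability equals the normal tail at the signed root of its Chernoff exponent. The inequality also gives an explicit polynomial-time interval whose critical values are within $O(1/n)$ of those of the stratified permutation test. In contrast, every rule for combining the permutation $P$-values of $K$ strata can give intervals that are longer by a factor of order $\sqrt K$.

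## 1 Introduction

In a stratified randomized experiment, $n$ subjects are divided into $K$ strata, and a simple random sample from each stratum is treated. The treated subjects are then a stratified sample of the study population, and so are the controls. Inference about the ATE therefore consists of two survey sampling problems, linked by the fact that each sample is the complement of the other. This paper determines how much that link costs in finite samples.

### 1.1 Inference one arm at a time

Rigdon and Hudgens (2015) and Li and Ding (2016) obtain intervals for the ATE on a binary outcome by combining two hypergeometric intervals. Li, Spertus and Stark (2025), henceforth LSS, carry the approach over to stratified experiments, using the bounds of Wendell and Schmee (1996) (W-S) or bounds based on Fisher's combining function (ESI). Wilson (2026) gives a related construction for matched pairs. All of these methods use Bonferroni's inequality. At 95% confidence, that replaces the normal quantile 1.960 by 2.241, a loss of 14% that does not shrink as $n$ grows. LSS list a sharper multiplicity adjustment among their open problems.

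If the two estimators were jointly normal with known variances, no adjustment would be needed, because standard deviations are subadditive. That observation goes back to Neyman (1923); see Aronow, Green and Lee (2014). There are two obstacles to making it exact. Quantiles of discrete, skewed distributions need not be subadditive. And exact confidence bounds are nonlinear in the data, so non-coverage is not a tail event of any one linear statistic.

### 1.2 Other finite-sample methods

LSS also study the stratified permutation test (SPT), which maximizes a permutation $P$-value over potential outcome tables, and the combined permutation test (CPT), which merges stratumwise $P$-values. SPT gives the shortest conservative intervals in most of their simulations, but its cost is exponential in $K$. Fast algorithms are known for unstratified designs (Aronow, Chang and Lopatto, 2025) and for matched pairs (Zhang, 2026). Intervals based on concentration inequalities (Sandoval et al., 2026; Freidling, 2026) are cheap, but their leading constant exceeds the normal quantile. Sudijono, Dobriban and Tchetgen Tchetgen (2026) show that Fisher's randomization test is valid for the hypothesis of zero ATE in three balanced designs, and that doubling its one-sided $P$-value suffices without balance.

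Our contributions are the following.

i. We prove a two-sided tail inequality, with an explicit constant, for all linear statistics under all stratified designs (Theorem 3.1).

ii. We prove that a continuity correction can replace the Bonferroni adjustment, uniformly over designs and levels (Theorem 4.1), and that the correction cannot be omitted (Theorem 4.2). This answers the question of LSS for W-S, up to the value of an absolute constant.

iii. We show that pooling stratumwise variances reproduces the critical values of SPT to within $O(1/n)$ (Theorem 4.3), while combining stratumwise permutation $P$-values loses a factor of order $\sqrt K$, whatever the combining function (Theorem 4.4).

The constant that our proof gives in Theorem 4.1 is far too large for practical use; Section 6 discusses this. The interval in Theorem 4.3 is fully explicit. Proofs are in the appendices.

## 2 Notation

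Stratum $k$ has $n_k$ subjects, of whom $m_k\in\{1,\dots,n_k-1\}$ are treated. We index subjects by $j\in[n]$ and put $\pi_j:=m_k/n_k$ if $j$ is in stratum $k$. Subject $j$ has fixed potential outcomes $y_j(1),y_j(0)\in\{0,1\}$ and treatment indicator $Z_j$. The randomization distribution is $\mathbb P$. A potential outcome table is *compatible* with the data if some assignment would make it produce the observed counts.

The arm totals are $v_b:=\sum_j y_j(b)$ for $b=0,1$. Their unbiased estimators are
$$
\hat v_1:=\sum_j \frac{Z_jy_j(1)}{\pi_j},\qquad \hat v_0:=\sum_j\frac{(1-Z_j)y_j(0)}{1-\pi_j},
$$
both of which lie in $[0,n]$. The ATE is $\tau:=(v_1-v_0)/n$, and $\hat\tau:=(\hat v_1-\hat v_0)/n$. The corresponding quantities in stratum $k$ are $\tau_k$ and $\hat\tau_k$.

A *linear statistic* has the form $W=\text{const}+\sum_j\xi_jZ_j$. Its *spread* $\|W\|$ is the largest value of $|\xi_i-\xi_j|$ for $i,j$ in the same stratum. This is the most that $W$ can change when two subjects exchange assignments. Let
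$$
w:=\max_k\Big(\frac{n_k}{m_k}+\frac{n_k}{n_k-m_k}\Big)\ge 4 .
$$
Each of $\hat v_1$, $\hat v_0$ and $n\hat\tau$ has spread at most $w$. If all strata are balanced then $w=4$, whatever their number and sizes.

The standard normal distribution function is $\Phi$, and $\bar\Phi:=1-\Phi$. For a distribution $Q$ on assignments, $\mathrm{KL}(Q):=\mathbb E_Q\log(dQ/d\mathbb P)$.

## 3 Tail probabilities of linear statistics

### 3.1 Calibrating the Chernoff exponent

For a linear statistic $W$, define
$$
\psi(\theta):=\log\mathbb Ee^{\theta W},\qquad I(x):=\sup_{\theta\in\mathbb R}\{\theta x-\psi(\theta)\},\qquad r(x):=\operatorname{sign}(x-\mathbb EW)\sqrt{2I(x)} .
$$
The function $r$ is strictly increasing on $[\min W,\max W]$. It equals $-\infty$ to the left of that interval and $+\infty$ to the right. Chernoff's bound for an upper tail is $e^{-r^2/2}$. The next theorem replaces it with $\bar\Phi(r)$ and supplies a matching lower bound.

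**Theorem 3.1.** *For every stratified design, every linear statistic $W$ with $\|W\|\le d$, and every real $x$,*
$$
\mathbb P\{W>x+6d\}\;\le\;\bar\Phi(r(x))\;\le\;\mathbb P\{W\ge x-6d\}.
$$

The closest earlier result is that of Zubkov and Serov (2013) for the binomial distribution, with a sharp shift. Harremoës (2016) treats other classical families. We borrow their device of comparing two densities in the parameter. For independent summands, Talagrand (1995) and Fan, Grama and Liu (2015) recover the factor missing from Chernoff's bound. Hu, Robinson and Wang (2007) give Cramér-type expansions for one simple random sample. Theorem 3.1 requires no condition on the number of strata, the sampling fractions, the variance or $x$.

### 3.2 Bounds on quantiles

**Corollary 3.2.** *Let $z>0$ and $\beta:=\bar\Phi(z)$. Let $G$ and $W$ be linear statistics, with $\|W\|\le d$ and $\operatorname{Var}W=\sigma^2$.*

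*(a) If $\mathbb Ee^{G}\le e^{-z^2/2}$ and $t\ge0$, then $\mathbb P\{G>t+6\|G\|\}\le\beta e^{-t}$.*

*(b) If $\mathrm{KL}(Q)\le z^2/2$ and $x<\mathbb E_QW-6d$, then $\mathbb P\{W\ge x\}>\beta$.*

*(c) $\mathbb P\{W-\mathbb EW>z\sigma+(6+\tfrac23z^2)d\}\le\beta$. If $x<z\sigma-6(1+z^2)d$, then $\mathbb P\{W-\mathbb EW\ge x\}>\beta$.*

Parts (a) and (b) place the upper $\beta$ quantile of $W$ within $6d$ of $\max\{\mathbb E_QW:\mathrm{KL}(Q)\le z^2/2\}$. This maximum is the entropic value-at-risk of Ahmadi-Javid (2012), and it is subadditive in $W$. Quantiles of linear statistics are therefore subadditive up to a bounded number of exchanges, which removes the first obstacle in Section 1.1.

## 4 Inferences about the ATE in stratified experiments

In Sections 4.1 and 4.2, $\beta:=\alpha/2$ and $z:=\bar\Phi^{-1}(\beta)$. SPT and CPT refer to the versions with full-randomization $P$-values.

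### 4.1 Combining confidence bounds without adjustment

A *monotone lower bound at level $\beta$* for arm $b$ is a nondecreasing function $\ell_b:[0,n]\to[0,n]$ such that $\mathbb P\{\ell_b(\hat v_b)>v_b\}\le\beta$ for all potential outcomes. Monotone upper bounds $u_b$ are defined analogously. The main example is the W-S bound: $\ell_b(x)$ is the smallest total among populations for which $\mathbb P\{\hat v_b\ge x\}>\beta$. With one stratum, this is the usual hypergeometric bound.

Put $\ell_b(x):=x$ for $x<0$ and $u_b(x):=x$ for $x>n$. For $c\ge0$, define
$$
\mathcal I_c:=\left[\frac{\ell_1(\hat v_1-cw)-u_0(\hat v_0+cw)}{n},\ \ \frac{u_1(\hat v_1+cw)-\ell_0(\hat v_0-cw)}{n}\right].
$$
The Bonferroni interval has $c=0$ and uses bounds at level $\alpha/4$. We use bounds at level $\alpha/2$, that is, an ordinary equal-tailed $1-\alpha$ interval for each arm.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Take any stratified design, any $\alpha\in(0,0.3]$, and any monotone bounds at level $\alpha/2$. For all potential outcomes, each endpoint of $\mathcal I_C$ falls on the wrong side of $\tau$ with probability at most $\alpha/2$. In particular,*
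$$
\mathbb P\{\tau\in\mathcal I_C\}\ge1-\alpha .
$$
*If $\hat v_1$ or $\hat v_0$ has standard deviation at least $Czw$, the same is true of $\mathcal I_{11}$.*

When $w$ is bounded, the correction changes each estimated proportion by $O(1/n)$. The cost of the Bonferroni adjustment is of order $1/\sqrt n$. The constant $C$ does not depend on $\alpha$, which is more than an absolute bound on the error of the normal approximation can give.

Neither the level nor the presence of the correction can be improved.

**Theorem 4.2.** *Fix $\alpha\in(0,0.3]$ and use the W-S bounds. In each of the following cases there are experiments with two strata, $n\to\infty$, $w\to4$, and no effect on any subject, in which $\mathbb P\{\tau\in\mathcal I_c\}<1-\alpha$:*

*(a) the bounds have level $\alpha/2$, and $c<1/4$;*

*(b) the bounds have a fixed level in $(\alpha/2,1/2)$, and $c$ is any constant.*

Thus simply dropping the adjustment does not give an exact interval. In large experiments, the correction needed lies between $w/4$ and $11w$.

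### 4.2 Stratified permutation tests

For an integer $T$, let $\bar\sigma(T)$ be the largest standard deviation of $n\hat\tau$ among compatible tables with $n\tau=T$. Values of $T$ with no compatible table are discarded. Define
$$
\mathcal J:=\Big\{T/n:\ |n\hat\tau-T|\le z\bar\sigma(T)+\big(6+\tfrac23z^2\big)w\Big\}.
$$
Fogarty et al. (2017) use such worst-case variances with a normal approximation. Corollary 3.2 makes the resulting inference exact.

**Theorem 4.3.** *For every design and every $\alpha\in(0,1)$, the set $\mathcal J$ contains the SPT confidence set, so its coverage is at least $1-\alpha$. Conversely, the SPT set contains every $T/n$ with*
$$
|n\hat\tau-T|<z\bar\sigma(T)-6(1+z^2)w .
$$
*The set $\mathcal J$ can be computed with $O(n^2+\sum_kn_k^3)$ arithmetic operations.*

### 4.3 Combining functions

CPT retains $(\tau_1,\dots,\tau_K)$ if the vector of stratumwise permutation $P$-values, each maximized over compatible tables, falls in a set $\mathcal A\subset[0,1]^K$. Every monotone combining function of level $\alpha$ corresponds to an increasing set $\mathcal A$ of volume at least $1-\alpha$. LSS compare five such functions by simulation. No choice avoids the following loss.

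**Theorem 4.4.** *Suppose there are $K$ balanced strata of size $2m$, where $m$ exceeds an absolute constant, and let $\alpha\le0.15$. For every monotone combining function, and for all data with $\max_k|\hat\tau_k|\le1/2$, the lower endpoint of the CPT interval is at most*
$$
\hat\tau-\tfrac1{74}\sqrt{K/n}.
$$
*This holds for two-sided and for upper-tailed stratumwise $P$-values.*

In these designs $\bar\sigma(T)^2\le2n$, so $\mathcal J$ and the SPT interval have length $O(n^{-1/2})$ for every $K$.

## 5 Illustration

Take $\alpha=0.05$ and balanced strata of 50 subjects, with response rates near one half. Put $\sigma:=\sqrt{50n/49}$, an upper bound for $\bar\sigma(T)$. On the scale of $n\tau$, the half-width of $\mathcal J$ is at most $1.960\sigma+34.3$. By the normal approximation, the half-width of the Bonferroni W-S interval is about $2.241\sigma$.

The first number is smaller once $n$ exceeds about 15,000. For $n=100{,}000$, so that $K=2{,}000$, the two are about 660 and 716. The bounds in this paper are thus useful for large experiments with many strata, where enumeration is impossible. For small experiments, SPT remains preferable.

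## 6 Extensions and Directions for Improvement

### 6.1 Bounded responses

Theorem 3.1 allows arbitrary real coefficients. Theorem 4.1 holds for responses in $[0,1]$, provided the bounds for each arm are valid for all such responses. The proof is unchanged, because Lemma B.1 only needs to raise or lower the total of a population.

### 6.2 The constants

We have not optimized the constants. The value of $C$ that results from Appendix B is computable but enormous, so Theorem 4.1 identifies the order of the correction without supplying a usable value for it.

We have also not determined whether $c=0$ suffices when $K=1$. In that case, $\mathcal I_0$ with hypergeometric bounds excludes zero exactly when the equal-tailed version of Fisher's exact test rejects. The question therefore extends the one studied by Sudijono, Dobriban and Tchetgen Tchetgen (2026) to all values of $\tau$.

### 6.3 Other bounds

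The ESI bounds are not functions of $\hat v_b$ alone, so Theorem 4.1 does not apply to them. Contrasts among more than two arms would need a substitute for the negative dependence used in Appendix A.

## 7 Conclusions

Exact inference about the ATE can be split across arms or across strata, and the two splits have different costs. Splitting across arms requires no change in the confidence level, only a continuity correction. Splitting across strata by combining permutation $P$-values can lengthen the interval by a factor of order $\sqrt K$. Pooling variances avoids that loss and remains exact. All three conclusions rest on Theorem 3.1.

## Appendix A. Proof of the Tail Inequality

### A.1 Tilted designs

For a linear statistic $G$, the *tilted design* $\mathbb P_G$ has density proportional to $e^G$ with respect to $\mathbb P$. Under a tilted design the strata are independent. Within a stratum, a treated set of the prescribed size has probability proportional to a product of positive weights, one for each member.

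We use three standard facts about such sampling.

- **(F1)** Distinct inclusion indicators have nonpositive covariance.
- **(F2)** For fixed weights, each inclusion probability is nondecreasing in the sample size.
- **(F3)** The number of sampled subjects in any fixed set has a probability generating function with only real zeros.

The first two follow from Newton's inequality $e_{l-1}^2\ge e_le_{l-2}$ for elementary symmetric polynomials. The third follows from the real stability of those polynomials (Borcea, Brändén and Liggett, 2009).

Let $W$ have coefficients $\xi_j$ and spread at most $d$. The sample size is fixed, so $\operatorname{Cov}(W,Z_j)=\sum_i(\xi_i-\xi_j)\operatorname{Cov}(Z_i,Z_j)$ and $\sum_i\operatorname{Cov}(Z_i,Z_j)=-\operatorname{Var}Z_j$, where $i$ runs over the rest of $j$'s stratum. By (F1), under every tilted design,
$$
|\operatorname{Cov}(W,Z_j)|\le d\operatorname{Var}Z_j. \tag{1}
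$$

Identify an assignment with its treated set $S$. For $i\in S$ and $j\notin S$ in the same stratum $k$, let $S^{ij}$ be the result of exchanging $i$ and $j$. Let $\Delta_k(S,S')$ be the number of subjects of stratum $k$ in $S'\setminus S$. For a tilted design $Q$ and $S'\sim Q$, put
$$
f(S,i,j):=\mathbb E\,\frac{\mathbf 1\{i\notin S',\,j\in S'\}}{\Delta_k(S,S')},\qquad q(S,i,j):=Q(S)\,f(S,i,j),
$$
with $0/0:=0$.

**Lemma A.1.** *We have $q(S,i,j)=q(S^{ij},j,i)$. For every function $F$ of the assignment,*
$$
\operatorname{Cov}_Q(W,F)=\tfrac12\sum_{S,i,j}q(S,i,j)\,(\xi_i-\xi_j)\,\big(F(S)-F(S^{ij})\big).
$$

*Proof.* Exchanging $i$ and $j$ in both $S$ and $S'$ preserves $Q(S)Q(S')$ and $\Delta_k(S,S')$. This gives the symmetry.

The contribution of stratum $k$ to $W(S)-W(S')$ is $\Delta_k^{-1}\sum(\xi_i-\xi_j)$, where the sum is over $i\in S\setminus S'$ and $j\in S'\setminus S$ in that stratum. Averaging over $S'$ gives
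$$
W(S)-\mathbb E_QW=\sum_{i,j}f(S,i,j)(\xi_i-\xi_j).
$$
Multiply by $Q(S)F(S)$, sum over $S$, and use the symmetry. ∎

**Lemma A.2.** *Along the family $Q=\mathbb P_{G+\theta W}$, we have $|\partial_\theta\log f(S,i,j)|\le2d$.*

*Proof.* Only the stratum containing $i$ and $j$ matters, so we work within it and write $m$ for its sample size. Let $B:=\{i\notin S',\,j\in S'\}$. Given $B$, the set $R:=S'\setminus\{j\}$ is a weighted sample of size $m-1$ from the other subjects, and $\Delta_k=1+N$ with $N:=|R\setminus S|$. Hence
$$
f=Q(B)\int_0^1g(s)\,ds,\qquad g(s):=\mathbb E[s^N\mid B].
$$
We show that each of the two factors has logarithmic derivative at most $d$ in absolute value.

For the first factor, $\partial_\theta\log Q(B)=\mathbb E[W\mid B]-\mathbb EW$. Let $\nu_l$ be the expected sum of the coefficients in a weighted sample of size $l$ from the subjects other than $i$ and $j$. By (F2), $\nu_l-\nu_{l-1}$ is a convex combination of coefficients. Ignoring the constant term, $\mathbb E[W\mid B]=\xi_j+\nu_{m-1}$. The conditional means for the other possible assignments of $i$ and $j$ differ from this by
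$$
\xi_i-\xi_j,\qquad \xi_i-(\nu_{m-1}-\nu_{m-2}),\qquad(\nu_m-\nu_{m-1})-\xi_j .
$$
All three lie in $[-d,d]$, as required.

For the second factor, let $\mathbb E_s$ refer to the law of $R$ reweighted by $s^N$. This is again weighted sampling. By (1),
$$
|s\,\partial_s\mathbb E_sW|=|\operatorname{Cov}_s(W,N)|\le d\,\mathbb E_sN=d\,s\,g'(s)/g(s).
$$
Integrating from $s$ to $1$ gives
$$
|\partial_\theta\log g(s)|=|\mathbb E_sW-\mathbb E_1W|\le d\log(1/g(s)).
$$
By (F3), $\log g$ is concave on $(0,1]$. Since $g(1)=1$, it follows that $g\log(1/g)\le(1-s)g'$. Therefore
$$
\Big|\partial_\theta\int_0^1g\Big|\le d\int_0^1(1-s)g'(s)\,ds\le d\int_0^1g. \qquad ∎
$$

**Lemma A.3.** *For linear statistics $G$, $W$ and $D$,*
$$
|\partial_\theta\operatorname{Var}_{G+\theta W}D|\le4\|W\|\operatorname{Var}_{G+\theta W}D .
$$
*Thus passing from $\mathbb P_G$ to $\mathbb P_{G+W}$ changes the variance of any linear statistic by a factor within $e^{\pm4\|W\|}$. It changes each subject's probability of being in either arm by a factor within $e^{\pm\|W\|}$.*

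*Proof.* By Lemma A.1, $\operatorname{Var}_QD$ is a combination, with nonnegative coefficients that do not depend on $\theta$, of the numbers
$$
q_{ij}:=\sum_{S,S'}Q(S)Q(S')\,\frac{\mathbf 1\{i\in S\setminus S',\ j\in S'\setminus S\}}{\Delta_k(S,S')}.
$$
Differentiating the factor $Q(S')$ contributes $\sum_SQ(S)\,\partial_\theta f(S,i,j)$. By Lemma A.2, this is at most $2\|W\|q_{ij}$ in absolute value. By symmetry, the same holds for the factor $Q(S)$. The last claim follows from (1). ∎

Because $\mathrm{KL}(\mathbb P_{\theta W})=\theta\psi'(\theta)-\psi(\theta)=\int_0^\theta t\psi''(t)\,dt$, Lemma A.3 has the following consequences. If $\mathbb EW=0$, $\operatorname{Var}W=\sigma^2$ and $\theta\ge0$, then
$$
\psi(\theta)\ \text{ and }\ \mathrm{KL}(\mathbb P_{\theta W})\ \text{ lie between }\ \tfrac12\theta^2\sigma^2e^{\pm4\theta d},\qquad \psi'(\theta)\ge\theta\sigma^2e^{-4\theta d}. \tag{2}
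$$

### A.2 Proof of Theorem 3.1

The second inequality is the first applied to $-W$. The first is trivial if $x<\min W$ or $x+6d\ge\max W$, and the case $x=\min W$ follows by taking limits from the right. So suppose that $\min W<x<x+6d<\max W$.

Put $x^*:=x+6d$ and $F(\theta):=\mathbb P_{\theta W}\{W\ge x^*\}$. This is a distribution function in $\theta$. By Lemma A.1, its density is
$$
F'(\theta)=\sum q(S,i,j)(\xi_i-\xi_j),\qquad\text{summed over triples with } W(S)\ge x^*>W(S^{ij}).
$$
Every term is positive. By Lemma A.2, the logarithmic derivative of a term is $W(S)-\psi'(\theta)$, up to an error of at most $2d$. Hence
$$
(\log F')'\ge x+4d-\psi'(\theta). \tag{3}
$$

Next let $\Lambda(\theta):=\psi(\theta)-\theta x+I(x)$. It is strictly convex, tends to infinity in both directions, and has minimum zero at some point $\hat\theta$. The function $\rho(\theta):=\operatorname{sign}(\theta-\hat\theta)\sqrt{2\Lambda(\theta)}$ is a smooth bijection of $\mathbb R$ with positive derivative. So $H:=\Phi\circ\rho$ is a distribution function, with $H(0)=\bar\Phi(r(x))$ and
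$$
(\log H')'=x-\psi'(\theta)+\rho''/\rho' . \tag{4}
$$
For $\theta\ne\hat\theta$, direct calculation gives
$$
4d-\frac{\rho''}{\rho'}=\frac{M}{2\Lambda\Lambda'},\qquad M:=8d\Lambda\Lambda'+\Lambda'^2-2\Lambda\Lambda'' .
$$
Here $M(\hat\theta)=0$, and by Lemma A.3,
$$
M'=8d\Lambda'^2+2\Lambda(4d\Lambda''-\Lambda''')\ge0 .
$$
Thus $M$ has the sign of $\Lambda'$, and $\rho''/\rho'\le4d$.

By (3) and (4), the ratio $F'/H'$ is nondecreasing. Likelihood ratio order implies stochastic order, so $F(0)\le H(0)$. ∎

### A.3 Proof of Corollary 3.2

The function $\bar\Phi(s)e^{s^2/2}$ is decreasing, so
$$
\bar\Phi\big(\sqrt{z^2+2t}\big)\le\beta e^{-t}\qquad(t\ge0). \tag{5}
$$

(a) For the statistic $G$ we have $\mathbb EG<0\le t$ and $I(t)\ge t+z^2/2$. Apply Theorem 3.1 and (5).

(b) Jensen's inequality gives $\theta\,\mathbb E_QW-\psi(\theta)\le\mathrm{KL}(Q)$ for all $\theta$. Hence $r(\mathbb E_QW)\le z$, and so $r(x+6d)<z$. Apply Theorem 3.1.

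(c) We may assume that $\mathbb EW=0$ and $\sigma>0$. Integrating $\psi''(\theta)\le\sigma^2e^{4d\theta}$ twice gives
$$
\psi(\theta)\le\frac{\sigma^2\theta^2}{2(1-4d\theta/3)}\qquad\Big(0\le\theta<\frac3{4d}\Big).
$$
This sub-gamma bound implies $I(z\sigma+\frac23z^2d)\ge z^2/2$ (Boucheron, Lugosi and Massart, 2013, §2.4). Theorem 3.1 then gives the first claim.

For the second claim, put $\epsilon:=zd/\sigma$ and $\theta:=ze^{-2\epsilon}/\sigma$. By (2), $\mathrm{KL}(\mathbb P_{\theta W})\le z^2/2$ and $\psi'(\theta)\ge z\sigma e^{-6\epsilon}\ge z\sigma-6z^2d$. Apply (b). ∎

## Appendix B. Removing the Bonferroni Adjustment

We prove Theorem 4.1 for the lower endpoint. Replacing every outcome $y$ by $1-y$ gives the result for the upper endpoint. Since $\beta\le0.15$, we have $z>1$.

To put the arms on the same footing, define
$$
X_1:=\hat v_1,\quad a_1:=v_1,\quad L_1:=\ell_1,\qquad X_0:=n-\hat v_0,\quad a_0:=n-v_0,\quad L_0(x):=n-u_0(n-x).
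$$
For each $b$, the statistic $X_b$ estimates the total $a_b$ of a binary population from arm $b$, and $L_b$ is a monotone lower bound. We must show that $\mathbb P(\mathcal E)\le\beta$, where
$$
\mathcal E:=\{L_1(X_1-cw)-a_1+L_0(X_0-cw)-a_0>0\}.
$$

The first lemma bounds each $L_b$ by a function with two linear pieces. Put $h_\eta(t):=\max(e^\eta t,e^{-\eta}t)$.

**Lemma B.1.** *Let $0\le\eta\le1$ and $\mathrm{KL}(Q)\le z^2/2$. Suppose each subject's probability of being in arm $b$ under $Q$ is within a factor $e^{\pm\eta}$ of its value under $\mathbb P$. Then for all $x\le n$,*
$$
L_b(x)-a_b\le h_\eta(x+7w-\mathbb E_QX_b).
$$

*Proof.* Drop the subscript $b$. We have $\mathbb E_QX\le e^\eta a$. If $x<0$, the right side is at least $e^{-\eta}x-a\ge x-a$, which is the left side.

If $x\ge0$, put $t:=x+6w-\mathbb E_QX$, and let $i$ be the least integer greater than $h_\eta(t)$. Then
$$
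-a<i\le h_\eta(t)+1\le h_\eta(t+w).
$$
So it suffices to show that $L(x)\le a+i$. This is clear if $a+i>n$.

Otherwise, change $|i|$ outcomes in the same direction to obtain a population with total $a+i$ and estimator $X'$. Then
$$
\mathbb E_QX'-\mathbb E_QX\ge\min(e^\eta i,e^{-\eta}i)=h_\eta^{-1}(i)>t .
$$
Thus $x<\mathbb E_QX'-6w$, and Corollary 3.2(b) gives $\mathbb P\{X'\ge x\}>\beta$. Since $L$ is nondecreasing and valid for the new population, $L(x)\le a+i$. ∎

We also use the elementary implication
$$
h_\eta(s)+h_\eta(t)>0\quad\Longrightarrow\quad s+\lambda t>0\ \text{ for some }\lambda\in\{e^{-2\eta},e^{2\eta}\}. \tag{6}
$$

Let $U_b:=X_b-a_b$ and $W:=U_1+U_0$. All three statistics have spread at most $w$. Let $\sigma$ be the larger of the standard deviations of $U_1$ and $U_0$.

Fix an absolute constant $\epsilon_0>0$, small enough for the finitely many inequalities below, and put $C:=14+2/\epsilon_0$. There are three cases. The first uses $c=C$, and the other two need only $c\ge11$. The condition $\sigma\ge Czw$ excludes the first case, so both assertions of the theorem will follow.

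### B.1 Small variances: $\sigma\le zw/\epsilon_0$

We show that the correction halves the error probability in each arm. The union bound then applies. Drop the subscript $b$, and let $\psi$, $I$ and $r$ refer to $X$.

Let $x_0:=\inf\{x:L(x)>a\}$. If this set is empty, there is nothing to prove. Validity of $L$ gives $\mathbb P\{X\ge x_0+w\}\le\beta$. By Theorem 3.1, $r(x_1)\ge z$ at the point $x_1:=x_0+7w$.

Put $\theta:=\epsilon_0/(2w)$, so that $\theta\sigma\le z/2$. By (2),
$$
I(\psi'(\theta))=\mathrm{KL}(\mathbb P_{\theta X})\le\tfrac18z^2e^{2\epsilon_0}<\tfrac12z^2 ,
$$
and hence $\psi'(\theta)<x_1$. The convex function $I(x)-\theta x$ is nondecreasing to the right of $\psi'(\theta)$. Therefore $I(x_1+t)\ge z^2/2+\theta t$ for $t\ge0$. Taking $t=(C-14)w$, we obtain from Theorem 3.1 and (5) that
$$
\mathbb P\{L(X-Cw)>a\}\le\mathbb P\{X\ge x_0+Cw\}\le\mathbb P\{X>x_1+t+6w\}\le\beta e^{-1}<\beta/2 .
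$$

### B.2 Cancellation: $\sigma>zw/\epsilon_0$ and $\operatorname{sd}(W)\le\sigma/10$

By symmetry, suppose that $\operatorname{sd}(U_1)=\sigma$. Let $Q:=\mathbb P_{\theta U_1}$ with $\theta:=z/(2\sigma)$. By (2), $\mathrm{KL}(Q)\le z^2/2$ and $\mathbb E_QU_1\ge0.45z\sigma$.

Apply Lemma B.1 with $\eta=\epsilon_0$, using $Q$ for arm 1 and $\mathbb P$ for arm 0. By (6), the event $\mathcal E$ implies that $U_1+\lambda U_0>0.45z\sigma$ for one of the two values $\lambda=e^{\pm2\epsilon_0}$. Each of these statistics has mean zero, standard deviation at most $0.11\sigma$, and spread at most $2w$. Chernoff's bound with parameter $10z/\sigma$, together with (2), gives
$$
\mathbb P(\mathcal E)\le2e^{-4.5z^2+z^2}\le\frac{e^{-z^2/2}}{2z\sqrt{2\pi}}\le\beta .
$$
The last two inequalities hold for all $z\ge1$.

### B.3 The main case: $\sigma>zw/\epsilon_0$ and $\operatorname{sd}(W)>\sigma/10$

The nonlinearity of $L_1$ and $L_0$ matters only to the extent that the arms are imperfectly correlated. We show that imperfect correlation also creates enough slack to pay for it.

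*Step 1: a common tilt.* By (2), there is $\theta\in(0,11z/\sigma]$ such that $Q:=\mathbb P_{\theta W}$ satisfies $\mathrm{KL}(Q)=z^2/2$. Put $\omega:=\theta w\le11\epsilon_0$. A tilde will denote centering under $Q$. Then
$$
\mathbb Ee^{\theta\tilde W}=e^{-z^2/2}. \tag{7}
$$
Write $U_0=\gamma W+D$ with $\operatorname{Cov}_Q(W,D)=0$, and let $s^2:=\operatorname{Var}_QD\le\operatorname{Var}_QU_0$. By Lemma A.3,
$$
|\gamma|\le11,\qquad\|D\|\le12w,\qquad\operatorname{sd}_{\mathbb P}(D)\le2\sigma .
$$

*Step 2: the slack.* We construct a distribution $Q'$ that satisfies the hypotheses of Lemma B.1 with $\eta=13\omega$ and for which
$$
\mathbb E_{Q'}U_0\ge\mathbb E_QU_0+\kappa\theta s^2,\qquad\kappa:=1/256000. \tag{8}
$$
For $0\le t\le\theta$, let a subscript $t$ refer to $Q_t:=\mathbb P_{\theta W+tD}$. The exponent has spread at most $13\omega$, and $s^2/2\le\operatorname{Var}_tD\le2s^2$.

Equality of mixed partial derivatives gives $\partial_t\operatorname{Cov}_t(W,D)=\partial_\theta\operatorname{Var}_tD$. Lemma A.3 therefore yields $|\operatorname{Cov}_t(W,D)|\le8wts^2$. It follows that
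$$
\partial_t\mathbb E_tU_0=\operatorname{Var}_tD+\gamma\operatorname{Cov}_t(W,D)\ge s^2/4,
$$
$$
\partial_t\mathrm{KL}(Q_t)=\operatorname{Cov}_t(\theta W+tD,D)\le4ts^2 .
$$

Put $\delta:=4t^2s^2/z^2$ and $Q':=(Q_t+\delta\,\mathbb P)/(1+\delta)$. Since $\mathrm{KL}(Q_t)\le(1+\delta)z^2/2$, convexity gives $\mathrm{KL}(Q')\le z^2/2$. By Lemma A.3, the arm probabilities under $Q'$ are within a factor $e^{\pm13\omega}$ of those under $\mathbb P$.

Integrating the covariance of $U_0$ with $\theta W+tD$ along the tilts from $\mathbb P$ to $Q_t$ gives
$$
|\mathbb E_tU_0|\le2\cdot\sigma\cdot4\theta\sigma\le1000z^2/\theta .
$$
Since $\mathbb EU_0=0$,
$$
\mathbb E_{Q'}U_0\ge\mathbb E_tU_0-\delta\,|\mathbb E_tU_0|\ge\mathbb E_QU_0+\frac{ts^2}4-\frac{4000\,t^2s^2}{\theta}.
$$
The choice $t=\theta/32000$ proves (8).

*Step 3: reduction to linear statistics.* Apply Lemma B.1 with $Q$ for arm 1 and $Q'$ for arm 0. Since $c\ge11$, (6) shows that $\mathcal E$ implies
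$$
\tilde U_1+\lambda\tilde U_0>4w+\lambda(4w+\kappa\theta s^2)
$$
for one of the values $\lambda=e^{\pm26\omega}$. The left side equals $(1+(\lambda-1)\gamma)\tilde W+(\lambda-1)\tilde D$. Put $\Gamma:=8w+\kappa\theta s^2$. For small $\epsilon_0$, we obtain
$$
\mathcal E\subset\{\tilde W+30\omega|\tilde D|>0.9\,\Gamma\}\subset\{\tilde W>0.8\,\Gamma\}\cup\mathcal E_+\cup\mathcal E_-,
$$
where
$$
\mathcal E_\pm:=\Big\{\tilde W\pm30\omega\tilde D>0,\ \ \pm\tilde D>\frac{\Gamma}{300\omega}\Big\}.
$$

*Step 4: the three probabilities.* We have $0.8\,\Gamma\ge6.4w$. By (7) and Corollary 3.2(a),
$$
\mathbb P\{\tilde W>0.8\,\Gamma\}\le\beta e^{-0.4\omega}.
$$

For $\mathcal E_\pm$, put
$$
\kappa':=\frac\kappa{1800},\qquad\zeta:=\frac{\kappa'}w,\qquad y:=\frac{\zeta\Gamma}{1800\omega}\ge\frac{\kappa'}{225\omega},\qquad G_\pm:=\theta\tilde W\pm\zeta\tilde D-\zeta^2s^2 .
$$
Because $\|\zeta D\|\le12\kappa'$, Lemma A.3 gives $\log\mathbb E_Qe^{\pm\zeta\tilde D}\le\zeta^2s^2$. By (7), $\mathbb Ee^{G_\pm}\le e^{-z^2/2}$.

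For small $\epsilon_0$ we have $30\omega\theta\le\zeta/2$. So on $\mathcal E_\pm$,
$$
\theta\tilde W\pm\zeta\tilde D=\theta(\tilde W\pm30\omega\tilde D)\pm(\zeta-30\omega\theta)\tilde D>3y .
$$
The bound $s^2\le\Gamma/(\kappa\theta)$ gives $\zeta^2s^2\le y$. For small $\epsilon_0$ we also have $6\|G_\pm\|\le6\le y$. Hence $G_\pm>y+6\|G_\pm\|$ on $\mathcal E_\pm$, and Corollary 3.2(a) gives $\mathbb P(\mathcal E_\pm)\le\beta e^{-y}$.

Adding the three bounds,
$$
\mathbb P(\mathcal E)\le\beta\big(e^{-0.4\omega}+2e^{-\kappa'/(225\omega)}\big).
$$
For small $\epsilon_0$, the factor in parentheses is at most 1 for every $\omega\in(0,11\epsilon_0]$. This proves Theorem 4.1. ∎

## Appendix C. Remaining Proofs

### C.1 Proof of Theorem 4.2

Take two strata of even size $N$, with $m_1:=N/2+\lfloor N^{2/3}\rfloor$ and $m_2:=N-m_1$. Put $w_k:=N/m_k$. Then $w=w_1+w_2\to4$ and $w_2-w_1\asymp N^{-1/3}$.

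In either arm, the estimator has the form $X=w_1H_1+w_2H_2$, where $H_1$ and $H_2$ are independent hypergeometric counts. By (F3), each count is a sum of independent Bernoulli variables. Its variance is at most $V:=m_1m_2/(4(N-1))$, with equality when half of the outcomes in the stratum are 1. Let $\sigma_*^2:=(w_1^2+w_2^2)V$, and fix $\delta>0$.

*The estimators for the arms show no lattice effect.* We claim that for large $N$, every population satisfies
$$
\mathbb P\{X-\mathbb EX\ge z\sigma_*+\delta\}\le\beta . \tag{9}
$$
Suppose that (9) fails along a sequence of populations. By Corollary 3.2(c), $\operatorname{sd}(X)\ge\sigma_*-O(1)$, so both counts have variance asymptotic to $V$.

A hypergeometric count with population total $a$ and sample size $m$ has third cumulant equal to its variance times $(N-2a)(N-2m)/(N(N-2))$. Here that is $o(N)$. So for $|t|\le t_0$, a small absolute constant, the characteristic function $\chi$ of $X-\mathbb EX$ satisfies
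$$
\log\chi(t)=-\tfrac12t^2\operatorname{Var}X+o(N)|t|^3+O(Nt^4).
$$
For $t_0\le|t|\le t_1$ with $t_1$ fixed, one of $tw_1$ and $tw_2$ is at distance at least of order $N^{-1/3}$ from $2\pi\mathbb Z$. The bound $|\mathbb Ee^{isH_k}|\le\exp\{-(1-\cos s)\operatorname{Var}H_k\}$ then shows that $|\chi(t)|$ is exponentially small in $N^{1/3}$.

By Esseen's smoothing inequality (Feller, 1971, §XVI.3), the Kolmogorov distance from $X$ to the normal law with the same mean and variance is at most a constant times
$$
\int_{-t_1}^{t_1}\frac{|\chi(t)-e^{-t^2\operatorname{Var}X/2}|}{|t|}\,dt+\frac1{t_1\operatorname{sd}(X)} .
$$
The integral is $o(N^{-1/2})$ and $t_1$ is arbitrary, so the distance is $o(N^{-1/2})$. The probability in (9) is therefore at most $\bar\Phi(z+\delta/\sigma_*)+o(N^{-1/2})<\beta$, a contradiction.

By (9), the W-S bounds satisfy $\ell_b(x)>x-z\sigma_*-\delta$ and $u_b(x)<x+z\sigma_*+\delta$.

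*Their difference shows a lattice effect.* Let $y_j(1)=y_j(0)$ for all $j$, with half of the outcomes in each stratum equal to 1. Then $\tau=0$ and $n\hat\tau=w(H-N/2)$, where $H$ is the total number of treated successes. This statistic is symmetric, with standard deviation $\sigma:=w\sqrt{2V}=2\sigma_*-O(N^{-1/6})$. For large $N$, the interval $\mathcal I_c$ therefore misses $\tau$ whenever
$$
|n\hat\tau|\ge z\sigma+2cw+3\delta .
$$
The sequence $z\sigma/w$ tends to infinity, and its increments tend to zero. So for infinitely many $N$, the lattice $w\mathbb Z$ has a point between $z\sigma+2cw+3\delta$ and $z\sigma+2cw+4\delta$.

If $H$ is a sum of independent Bernoulli variables with third cumulant zero, then
$$
\mathbb P\{H\ge i\}=\bar\Phi\Big(\frac{i-1/2-\mathbb EH}{\operatorname{sd}(H)}\Big)+O\Big(\frac1{\operatorname{Var}H}\Big)
$$
uniformly over integers $i$ (Deheuvels, Puri and Ralescu, 1989). For the values of $N$ just chosen, the probability of non-coverage is thus at least
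$$
2\bar\Phi\Big(z-\frac{w/2-2cw-4\delta}{\sigma}\Big)-O(1/N).
$$
If $c<1/4$ and $\delta$ is small, this exceeds $\alpha$ for large $N$, which proves (a).

For bounds at level $\beta'\in(\alpha/2,1/2)$, run the same argument with $z=\bar\Phi^{-1}(\beta')$. The last display tends to $2\beta'>\alpha$ for every fixed $c$, which proves (b). ∎

### C.2 Proof of Theorem 4.3

For a compatible table with $n\tau=T$, let $W$ be the randomization version of $n\hat\tau-T$, and let $x$ be its observed absolute value. SPT retains $T/n$ when $\mathbb P\{|W|\ge x\}>\alpha$ for some such table. Both inclusions follow from Corollary 3.2(c), applied to $W$ and to $-W$.

Stratum $k$ has $O(n_k^3)$ tables. For each of them, compatibility (Li and Ding, 2016) and the variance of $n_k\hat\tau_k$ can be evaluated in constant time. Record the largest variance for each value of $n_k\tau_k$. Variances add across strata, so $\bar\sigma(\cdot)^2$ is the max-plus convolution of these $K$ lists. Convolving them one at a time takes $O(\sum_kn\,n_k)=O(n^2)$ operations. ∎

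### C.3 Proof of Theorem 4.4

In a balanced stratum,
$$
n_k(\hat\tau_k-\tau_k)=\sum_js_j(2Z_j-1),\qquad s_j:=y_j(1)+y_j(0)-1 .
$$
A compatible table is obtained by declaring each subject to be either affected or unaffected by treatment. An affected subject has $s_j=0$. An unaffected subject contributes $+1$ to the observed sum if its outcome equals its assignment, and $-1$ otherwise. Since $|\hat\tau_k|\le1/2$, outcome and assignment agree for at least $m/2$ subjects and disagree for at least $m/2$.

Declaring every subject affected shows that the hypothesis $\tau_k=\hat\tau_k$ has $P$-value 1.

Now let $\delta:=\lceil\sqrt m/4\rceil$. Declare unaffected exactly $\lceil m/4\rceil+\delta$ agreeing subjects and $\lceil m/4\rceil$ disagreeing subjects. The observed sum is then $\delta$. For large $m$, the number $M$ of unaffected subjects lies in $[m/2,m]$. The randomization variance of the sum is
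$$
\frac{2m}{2m-1}\Big(M-\frac{(\sum_js_j)^2}{2m}\Big)\ge\frac M2\ge\frac m4 .
$$
For large $m$ we have $\delta<\sqrt m/2-48$. Corollary 3.2(c), with $z=1$ and $d=4$, then shows that the hypothesis $\tau_k=\hat\tau_k-\delta/n_k$ has $P$-value greater than $p_0:=\bar\Phi(1)>0.158$.

Let $J:=\max(1,\lfloor p_0K\rfloor)$, so that $J\ge K/13$. A binomial median is at least the integer part of the mean. Hence the points of $[0,1]^K$ with at least $J$ coordinates no larger than $p_0$ have volume at least $p_0>\alpha$. One of these points must lie in $\mathcal A$.

Use the second hypothesis in $J$ strata whose coordinates at that point are at most $p_0$, and the first hypothesis in all other strata. The resulting $P$-values dominate a point of $\mathcal A$, so CPT retains this combination. Its ATE is
$$
\hat\tau-\frac{J\delta}{n}\le\hat\tau-\frac1{104\sqrt m}\le\hat\tau-\frac1{74}\sqrt{\frac Kn}. \qquad ∎
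$$
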